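\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1][Proof]{\noindent\textbf{#1.\ \ }}
\newcommand{\epf}{\quad$\blacksquare$\medskip}

\begin{document}

\title{\textbf{The Critical Stochastic Contraction Constant\\ of Echo State Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
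\maketitle

\begin{abstract}
A driven system is a stochastic contraction when a random input shrinks the distance between any two states by a factor $c<1$ on average. Manjunath and Ortega used this condition to obtain unique invariant measures for reservoirs and asked how it is related to the echo state property for typical inputs. This paper gives a quantitative answer for $\tanh$ echo state networks on the Euclidean space $\R^N$ with independent and identically distributed inputs: the critical value of $c$ is $N^{-1/4}$, up to logarithmic factors. If $c\le \frac18N^{-1/4}(\log_2 8N)^{-1/2}$, then almost every input sequence has exactly one solution, whatever the weights and the input law. Conversely, for all large $N$ there is a network with a finite input alphabet and $c=O(N^{-1/4}(\log N)^{11/8})$ that has uncountably many solutions for every input sequence over that alphabet. If the number of neurons is left unrestricted, the same failure occurs with $c$ arbitrarily small and a reservoir matrix of norm arbitrarily close to one. The positive result combines Gaussian smoothing with a factorization argument. The examples use Walsh functions to build solutions that anticipate the whole future of the input.
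\end{abstract}

\section{Introduction}

A system driven by a random signal can forget its initial condition in two senses. In the weaker one, any two states that are chosen in advance approach each other. This suffices to make the distribution of the state converge. In the stronger one, the entire state space collapses to a point. This is what makes the state a function of the input history with no reference to an initialization. The two notions can differ because there are uncountably many initial conditions, and those that resist the contraction may depend on the signal.

In {\bf reservoir computing} the stronger notion goes by the name of echo state property \cite{Jaeger}. The standard reservoirs are the {\bf echo state networks (ESNs)}, which are the maps $g:\R^d\times\R^N\to\R^N$ of the form
\begin{equation}\label{esn}
g(u,x)=\tanh(Ax+Cu+b),
\end{equation}
where $\tanh$ acts on each of the $N$ coordinates, or {\bf neurons}. A {\bf solution} for an input sequence $\mathbf u=\{u_t\}_{t\in\Z}$ is a sequence of states with $x_{t+1}=g(u_t,x_t)$ for all $t\in\Z$. The network has the {\bf echo state property (ESP)} for $\mathbf u$ if there is exactly one such solution. The ESP holds for all inputs when the operator norm $\|A\|$ is smaller than one \cite{Jaeger}, and also when it equals one \cite{Mayer}. Refinements based on diagonal rescalings of $A$ are given in \cite{BY,YJK}. None of these conditions takes advantage of the statistics of the input.

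Manjunath and Ortega \cite{MO} worked with a condition that does. Given an input law $\theta$ and $0<c<1$, they call $g$ a {\bf $(\theta,c)$-contraction}, or a {\bf stochastic contraction}, when
\begin{equation}\label{sc}
\int |g(u,x)-g(u,y)|\,d\theta(u)\le c\,|x-y|\quad\mbox{for all states $x,y$.}
\end{equation}
They show that the associated Foias operator, which transports the distribution of the state, is then a contraction for the Wasserstein distance \cite[Theorem 4.5]{MO}. They also exhibit a stochastic contraction that lacks the ESP for one input sequence, of probability zero \cite[Remark 4.2]{MO}. Their paper closes by asking how \eqref{sc} is related to the ESP for \emph{typical} inputs. For ESNs this leads to two concrete questions: {\bf (i)} How small must $c$ be for \eqref{sc} to force the ESP for almost every input? {\bf (ii)} Does a small value of $c$ at least allow the condition $\|A\|\le1$ to be relaxed by a fixed amount?

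We answer both for independent and identically distributed (IID) inputs and the Euclidean metric on $\R^N$. Let $c_N$ be the supremum of the constants $c$ for which \eqref{sc} implies the almost sure ESP for all ESNs with $N$ neurons and all input laws. Our main result (Corollary \ref{main}) is that, with an absolute constant $K$ and for all $N\ge2$,
\begin{equation}\label{threshold}
\frac{1}{8\,N^{1/4}\sqrt{\log_2 (8N)}}\ \le\ c_N\ \le\ \frac{K(\log N)^{11/8}}{N^{1/4}}.
\end{equation}
Below this threshold the distributional conclusion of \cite{MO} can therefore be upgraded to a pathwise one. Above it the upgrade can fail completely, since our examples have uncountably many solutions for \emph{every} input sequence with values in the support of $\theta$. The answer to {\bf (ii)} is negative: the same failure occurs in large networks with $\|A\|\le1+\epsilon$ and $c\le\epsilon$, for any $\epsilon>0$ (Theorem \ref{thm norm}).

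Condition \eqref{sc} is known as contraction on average in the theory of iterated function systems \cite{BDEG,Stenflo}, and the two senses of forgetting are close to the notions of weak synchronization and synchronization in \cite{FGS}. It is well known that they differ for general systems. For instance, random diffeomorphisms of the circle can contract on average in a suitable metric \cite{GS}, although they always map the circle onto itself. That obstruction is topological and is absent in $\R^N$. On the positive side, the classical theory bounds the average of the Lipschitz constant of $g(u,\cdot)$, or of its logarithm \cite{DF}. When $A$ is invertible, this constant equals $\|A\|$ for every $u$, so nothing is gained for \eqref{esn}. Manjunath and Jaeger \cite{MJ} introduced the ESP with respect to an input, proved a zero-one law for it, and gave a sufficient condition based on inputs that saturate the neurons. The closest sequel to \cite{MO} is the work of Ortega and Rossmannek \cite{OR}, who use a conditional version of \eqref{sc} to prove uniqueness within a class of \emph{causal} stochastic solutions. Our examples show that the restriction to causal solutions matters already for ESNs with IID inputs, and the lower bound in \eqref{threshold} gives a range in which it can be dropped. We are not aware of earlier bounds on $c_N$ in either direction.

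The paper is organized as follows. Section \ref{prelim} fixes the notation. Section \ref{positive} proves that {\bf small contraction constants imply the typical ESP} (Theorem \ref{thm pos}), for any bounded, nondecreasing, Lipschitz activations. Section \ref{negative} constructs {\bf stochastic contractions that have the ESP for no input} (Theorems \ref{thm size} and \ref{thm norm}). These two sections can be read independently. Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\noindent{\bf The setup.} We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The rows of $A$ are $a_1,\dots,a_N$, the entries of a diagonal matrix $M$ are $M_1,\dots,M_N$, and $[m]=\{1,\dots,m\}$. The letter $K$ denotes absolute constants that may change from line to line. Unless we say otherwise, \eqref{sc} is required for all $x,y\in\R^N$, which is the state space on which ESNs are defined in \cite{MO}. The networks there have no bias $b$. This makes no difference, since a bias can be supplied by one more input coordinate that is constant.

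We set $g_u=g(u,\cdot)$ and, for $s\le t$,
\[
\phi_{\mathbf u}(t,s,x)=g_{u_{t-1}}\circ\cdots\circ g_{u_s}(x).
\]

\noindent{\bf Monotone networks.} Our positive result holds for a wider class than \eqref{esn}. A {\bf monotone network} is a map $g:\R^d\times\R^N\to\R^N$ with components
\[
g(u,x)_i=\sigma_i\big(a_i\cdot x+\beta_i(u)\big),
\]
where the activations $\sigma_i:\R\to\R$ are nondecreasing and Lipschitz, and the $\beta_i$ are continuous. If the activations are bounded, then every input has at least one solution. Indeed, a diagonal argument produces a subsequence of $s\to-\infty$ along which $\phi_{\mathbf u}(t,s,0)$ converges for each $t$, and the limits form a solution.

\begin{definition}
Let $\theta$ be a Borel probability measure on $\R^d$. We say that $g$ has the {\bf $\theta$-typical ESP} if it has the ESP for $\theta^{\otimes\Z}$-almost every input. The {\bf critical constant} $c_N$ is the supremum of the numbers $c\in(0,1)$ such that, for all $d$ and $\theta$, every ESN with $N$ neurons that is a $(\theta,c)$-contraction has the $\theta$-typical ESP.
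\end{definition}

\section{Small contraction constants yield the typical echo state property}\label{positive}

This section proves the lower bound in \eqref{threshold}. We do not try to shrink a ball in one step. We show that one step maps a ball into an ellipsoid and that the next one maps this ellipsoid into a ball. A factor $\sqrt N$ is lost in only one of the two steps, and this is the origin of the exponent $1/4$.

\begin{theorem}[{\bf Contraction of balls}]\label{thm pos}
Let $g$ be a monotone network with $N$ neurons that is a $(\theta,c)$-contraction on $\R^N$. Let $\mathbf u$ be IID with law $\theta$ and set
\[
\lambda=61\,c^2\sqrt N\,\log_2(8N).
\]
\begin{description}
\item[(i)] For all $x_0\in\R^N$, $r\ge0$, $t\in\Z$, and integers $n\ge0$,
\[
\E\sup_{|x-x_0|\le r}\big|\phi_{\mathbf u}(t,t-2n,x)-\phi_{\mathbf u}(t,t-2n,x_0)\big|\le\lambda^n r.
\]
\item[(ii)] If $\lambda<1$ and the activations are bounded, then $g$ has the $\theta$-typical ESP.
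\end{description}
\end{theorem}

In the next two subsections $g$ is as in the theorem, $\E$ is the expectation over $u\sim\theta$, and $\E_Z$ is the expectation over a standard Gaussian vector $Z$ in $\R^N$. We put $\kappa=\sqrt{2\pi e}$.

\subsection{From ellipsoids to balls}

We start with a standard Gaussian averaging inequality.

\begin{lemma}\label{frob}
Let $L(u)$ be a measurable $N\times N$ matrix with $\E|L(u)v|\le a|v|$ for all $v$. Then $\E\|L(u)T\|_F\le\sqrt{\pi/2}\,a\|T\|_F$ for every $N\times N$ matrix $T$.
\end{lemma}

\pf Let $Q\neq0$ have singular values $s_i$. By rotation invariance and the Cauchy--Schwarz inequality,
\[
\E_Z|QZ|=\E_Z\Big(\sum_i s_i^2Z_i^2\Big)^{1/2}\ge\frac{\sum_i s_i^2\,\E_Z|Z_i|}{\|Q\|_F}=\sqrt{2/\pi}\,\|Q\|_F.
\]
Hence $\sqrt{2/\pi}\,\E\|LT\|_F\le\E_Z\E|LTZ|\le a\,\E_Z|TZ|\le a\|T\|_F$.\epf

The next lemma is where the monotonicity of the activations enters. It bounds the oscillations of all the neurons by means of one random linear map that still contracts on average.

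\begin{lemma}\label{smooth}
Let $x_0\in\R^N$, let $T$ be invertible, and put $\rho_i=|T^\top a_i|$. There is a bounded, measurable, nonnegative diagonal matrix $M(u)$ such that $\E|M(u)Av|\le c|v|$ for all $v$ and, for each $i$ and $u$,
\begin{equation}\label{osc}
|g_u(x)_i-g_u(x_0)_i|\le\kappa\rho_iM_i(u)\quad\mbox{whenever}\quad|a_i\cdot(x-x_0)|\le\rho_i.
\end{equation}
\end{lemma}

\pf Let $G_u(x)=\E_Z\,g_u(x+TZ)$. By the triangle inequality, Fubini's Theorem, and \eqref{sc},
\begin{equation}\label{G contr}
\E|G_u(x)-G_u(y)|\le c|x-y|.
\end{equation}
If $a_i=0$, set $M_i=0$. Otherwise $\rho_i>0$, and we set
\[
M_i(u)=\int_\R\sigma_i'(z_i+s)\,\varphi_i(s)\,ds,\qquad z_i=a_i\cdot x_0+\beta_i(u),
\]
where $\varphi_i$ is the centered Gaussian density of variance $\rho_i^2$. The map $G_u$ is smooth and its Jacobian at $x_0$ is $M(u)A$. Taking difference quotients in \eqref{G contr} and using Fatou's Lemma gives $\E|M(u)Av|\le c|v|$. Since $\sigma_i'\ge0$ and $\varphi_i\ge1/(\kappa\rho_i)$ on $[-\rho_i,\rho_i]$, we also have
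\[
\sigma_i(z_i+\rho_i)-\sigma_i(z_i-\rho_i)\le\kappa\rho_iM_i(u),
\]
which implies \eqref{osc}.\epf

\begin{proposition}\label{ell to ball}
For every $x_0\in\R^N$ and every $N\times N$ matrix $T$,
\[
\E\sup_{x\in x_0+T\mathbb B}|g_u(x)-g_u(x_0)|\le\pi\sqrt e\;c\,\|T\|_F.
\]
\end{proposition}

\pf The maps $g_u$ have a common Lipschitz constant, so both sides are continuous in $T$ and we may assume that $T$ is invertible. Every $x\in x_0+T\mathbb B$ satisfies $|a_i\cdot(x-x_0)|\le\rho_i$ for all $i$. By \eqref{osc}, the supremum is at most
\[
\kappa\Big(\sum_i\rho_i^2M_i(u)^2\Big)^{1/2}=\kappa\|M(u)AT\|_F .
\]
Lemma \ref{frob} finishes the proof, as $\kappa\sqrt{\pi/2}=\pi\sqrt e$.\epf

\subsection{From balls to ellipsoids}

The following lemma is a change of density in the style of Maurey's factorization theorems \cite{Maurey}. We include a direct proof.

\begin{lemma}\label{factor}
Let $M(u)$ be a bounded, measurable, nonnegative diagonal matrix with $\E|M(u)Av|\le a|v|$ for all $v$, where $a>0$. Then there are a fixed matrix $Q$ with $\|Q\|\le1$ and a measurable nonnegative diagonal matrix $\Delta(u)$ such that
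\[
M(u)A=\Delta(u)Q\ \mbox{ almost surely}\qquad\mbox{and}\qquad\E\|\Delta(u)\|_F\le2a\sqrt N.
\]
\end{lemma}

\pf Put $L=MA$ and $H=L^\top L+(a/2)^2I$. Choose $P$ that maximizes $\E\sqrt{\tr(PH)}$ over the compact convex set of positive semidefinite matrices of trace one, and let $w(u)=\sqrt{\tr(PH(u))}$. Then $a/2\le w\le\|LP^{1/2}\|_F+a/2$, so Lemma \ref{frob} gives $\E w\le2a$.

Let $|v|=1$. The derivative of the objective at $P$ in the direction $vv^\top-P$ equals $\frac12\E[(v^\top Hv-w^2)/w]$, and it is nonpositive by maximality. With $q_i=\E[M_i^2/w]$ this yields
\[
\sum_iq_i(a_i\cdot v)^2=\E\frac{|Lv|^2}{w}\le\E w\le2a.
\]
Hence $Q=(2a)^{-1/2}\diag(\sqrt{q_i})A$ has norm at most one. Set $\Delta_i=\sqrt{2a/q_i}\,M_i$ if $q_i>0$. If $q_i=0$, then $M_i=0$ almost surely and we set $\Delta_i=0$. Then $MA=\Delta Q$ almost surely, and by the Cauchy--Schwarz inequality
\[
\E\|\Delta\|_F\le(\E w)^{1/2}\Big(\sum_i\E[\Delta_i^2/w]\Big)^{1/2}\le\sqrt{2a}\,\sqrt{2aN}.\quad\blacksquare
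\]

\begin{proposition}\label{ball to ell}
For every $x_0\in\R^N$ and $r>0$ there is a measurable diagonal matrix $T(u)$ such that $g_u(x_0+r\mathbb B)\subset g_u(x_0)+T(u)\mathbb B$ almost surely and
\[
\E\|T(u)\|_F\le4\sqrt{\pi e}\;c\,\sqrt N\log_2(8N)\,r.
\]
\end{proposition}

\pf Let $n=1+\lfloor\log_4N\rfloor$, so that $2^{-n}\le N^{-1/2}$. For $s=0,\dots,n$, let $M^{(s)}$ be the matrix that Lemma \ref{smooth} associates to $x_0$ and $2^{-s}rI$, for which $\rho_i=2^{-s}r|a_i|$. Apply Lemma \ref{factor} to $M=M^{(0)}+\dots+M^{(n-1)}$ with $a=nc$, and fix any $u$ for which $MA=\Delta Q$.

Let $|v|\le1$ and $\xi=g_u(x_0+rv)-g_u(x_0)$. For each $i$ there are two cases. If $|a_i\cdot v|\le2^{-n}|a_i|$, then \eqref{osc} gives
\[
|\xi_i|\le\kappa r\,|a_i|M^{(n)}_i\,N^{-1/2}.
\]
Otherwise $2^{-s-1}|a_i|<|a_i\cdot v|\le2^{-s}|a_i|$ for some $0\le s<n$, and \eqref{osc} gives
\[
|\xi_i|\le2\kappa r\,M^{(s)}_i|a_i\cdot v|\le2\kappa r\,\Delta_i\,|(Qv)_i|.
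\]
Define $T_i=\sqrt2\,\kappa r\,(2\Delta_i+|a_i|M_i^{(n)})$, which does not depend on $v$. In both cases
\[
|\xi_i|\le T_i\,\eta_i,\qquad\mbox{where}\quad\eta_i^2=\tfrac12\big((Qv)_i^2+N^{-1}\big).
\]
Since $\sum_i\eta_i^2\le1$, we conclude that $\xi\in T\mathbb B$. Finally, by Lemmas \ref{frob} and \ref{factor},
\[
\E\|T\|_F\le\sqrt2\,\kappa r\big(2\,\E\|\Delta\|_F+\E\|M^{(n)}A\|_F\big)\le\sqrt2\,\kappa r\big(4n+\sqrt{\pi/2}\big)c\sqrt N,
\]
and $4n+\sqrt{\pi/2}\le2\log_2(8N)$.\epf

\subsection{The two-step estimate}

\pf[Proof of Theorem \ref{thm pos}] {\bf (i)} Consider the continuous function
\[
\mathcal R(z,r,u,u')=\sup_{|x-z|\le r}|g_{u'}(g_u(x))-g_{u'}(g_u(z))|.
\]
Fix $z$ and $r>0$, and let $T(u)$ be given by Proposition \ref{ball to ell}. For almost every $u$, Proposition \ref{ell to ball} applied at the point $g_u(z)$ bounds the integral of $\mathcal R$ over $u'$ by $\pi\sqrt e\,c\|T(u)\|_F$. We now integrate over $u$. Since $\pi\sqrt e\cdot4\sqrt{\pi e}<61$, we get
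\begin{equation}\label{two step}
\iint\mathcal R(z,r,u,u')\,d\theta(u')\,d\theta(u)\le\lambda r,
\end{equation}
which is also true for $r=0$.

Put $s=t-2n$ and $z_i=\phi_{\mathbf u}(s+2i,s,x_0)$. Define $r_0=r$ and $r_{i+1}=\mathcal R(z_i,r_i,u_{s+2i},u_{s+2i+1})$. By induction, $\phi_{\mathbf u}(s+2i,s,x_0+r\mathbb B)\subset z_i+r_i\mathbb B$. The pair $(z_i,r_i)$ is independent of $(u_{s+2i},u_{s+2i+1})$, so \eqref{two step} gives $\E r_{i+1}\le\lambda\,\E r_i$. Hence $\E r_n\le\lambda^nr$.

{\bf (ii)} Choose $r$ such that $g$ takes its values in $r\mathbb B$. The value at time $t$ of any solution lies in $\phi_{\mathbf u}(t,t-2n,r\mathbb B)$ for every $n$. By {\bf (i)}, the diameters of these sets have summable expectations, so they tend to zero almost surely. As there are countably many $t$, almost every input has at most one solution. Existence was shown in Section \ref{prelim}.\epf

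\begin{remark}[{\bf Weighted norms}]
The criteria in \cite{BY,YJK} and the ESN example in \cite{OR} use norms $|Dx|$ with $D$ diagonal, which we may take to be positive. The change of variables $x\mapsto Dx$ turns \eqref{esn} into a monotone network with activations $D_i\tanh$. Theorem \ref{thm pos} therefore applies to all these norms with the same $\lambda$.
\end{remark}

\section{Stochastic contractions without the echo state property}\label{negative}

We now show that the exponent in Theorem \ref{thm pos} cannot be improved. Let $\theta_q$ be the uniform law on $[q]\subset\R$. Both theorems below give contraction in mean square, which implies \eqref{sc} by Jensen's inequality.

\begin{theorem}[{\bf Examples near the threshold}]\label{thm size}
For every sufficiently large $N$ there are $m\ge2$ and an ESN with $N$ neurons, scalar input, and $\|A\|\le K\log N$ such that:
\begin{description}
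\item[(i)] $\big(\int|g_u(x)-g_u(y)|^2\,d\theta_m(u)\big)^{1/2}\le KN^{-1/4}(\log N)^{11/8}\,|x-y|$ for all $x,y\in\R^N$.
\item[(ii)] Every input in $[m]^\Z$ has uncountably many solutions.
\end{description}
\end{theorem}

\begin{theorem}[{\bf Examples with norm close to one}]\label{thm norm}
For every integer $q\ge2$ and every $\epsilon>0$ there is an ESN with scalar input and $\|A\|\le1+\epsilon$ such that:
\begin{description}
\item[(i)] $\big(\int|g_u(x)-g_u(y)|^p\,d\theta_q(u)\big)^{1/p}\le(1+\epsilon)q^{-1/p}\,|x-y|$ for all states $x,y$ and all $2\le p<\infty$.
\item[(ii)] Every input in $[q]^\Z$ has uncountably many solutions.
\end{description}
\end{theorem}

The network in Theorem \ref{thm size} consists of $m$ groups of roughly $m$ neurons each. The input $j$ saturates every group except the $j$th, which produces an average contraction by $m^{-1/2}$. Each group sends a short message to every group. On the solutions that we construct, the message received by the active group is a codeword that names the next input, plus a small perturbation. The group amplifies the perturbation and forwards it to the group named by the codeword. There it is again a codeword plus a perturbation, and so on.

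The difficulty is that each group has $m$ possible senders and $m$ possible recipients. Simply adding the incoming messages, or copying the outgoing one, would cost a factor $\sqrt m$ in $\|A\|$ and cancel the contraction. We avoid both losses by modulating the messages with orthogonal Walsh functions. An even nonlinearity erases the Walsh function of the sender, and its periodicity creates that of the recipient.

\subsection{Contraction by saturation}

\begin{lemma}\label{gate}
Let $g$ be an ESN with scalar input and $C=R\,(1,\dots,1)^\top$, where $R>0$. For all $q\ge2$, $2\le p<\infty$, and $x,y\in\R^N$,
\[
\Big(\int|g_u(x)-g_u(y)|^p\,d\theta_q(u)\Big)^{1/p}\le\big(q^{-1/p}+\sech^2(R/2)\big)\|A\|\,|x-y|.
\]
\end{lemma}

\pf Fix a state $z$. The sets $I_u=\{i:|a_i\cdot z+Ru+b_i|<R/2\}$, $u\in[q]$, are pairwise disjoint. Let $w=A(x-y)$ and let $w_u$ be the restriction of $w$ to the coordinates in $I_u$. As $\tanh'=\sech^2$, the Jacobian of $g_u$ at $z$ satisfies
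\[
|Dg_u(z)(x-y)|\le|w_u|+\sech^2(R/2)\,|w|.
\]
Disjointness and $p\ge2$ give $\sum_u|w_u|^p\le|w|^p$. The $L^p(\theta_q)$ norm of the left-hand side is therefore at most $(q^{-1/p}+\sech^2(R/2))|w|$. The claim follows by integrating over $z$ in the segment from $y$ to $x$ and applying Minkowski's inequality.\epf

\subsection{Codewords and Walsh functions}

Fix $m\ge2$ and let $k$ be the least positive integer with $2^k\ge8km$. Then $k\ge4$, and minimality gives
\begin{equation}\label{k size}
2^k<16km,\qquad\mbox{and hence}\qquad k\le K\log m.
\end{equation}
We write $\langle\,\cdot\,\rangle$ for the average over $\omega\in\{-1,1\}^k$. The {\bf Walsh functions} $\chi_S(\omega)=\prod_{s\in S}\omega_s$, $S\subset[k]$, are orthonormal for this average. We select $m$ of them with the checksum argument of Graham and Sloane \cite{GrS}.

\begin{lemma}\label{code}
There are distinct sets $S_1,\dots,S_m\subset[k]$, with cardinalities congruent to $3$ modulo $4$, such that the $mk$ functions $\omega_s\chi_{S_j}(\omega)$, $s\in[k]$, $j\in[m]$, are orthonormal and have mean zero.
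\end{lemma}

\pf Every subset of $[k-3]$ can be completed with some of the last three elements to a set of cardinality $3$ modulo $4$. There are thus at least $2^{k-3}\ge km$ such sets, and among them we can choose $m$ whose elements have the same sum modulo $k$.

We have $\omega_s\chi_{S_j}=\chi_{S_j\triangle\{s\}}$. This function has mean zero because $S_j$ has at least three elements. Suppose that $S_i\triangle\{s\}=S_j\triangle\{s'\}$. If $s=s'$, then $i=j$. If $s\neq s'$, then $S_i\triangle S_j=\{s,s'\}$. The two cardinalities agree modulo $4$, so each set contains exactly one of $s$ and $s'$. Their sums then differ by $\pm(s-s')$, which is not a multiple of $k$. This is a contradiction, so the $mk$ Walsh functions are distinct.\epf

We abbreviate $\chi_j=\chi_{S_j}$ and call the indicator vector $e_j\in\{0,1\}^k$ of $S_j$ the $j$th {\bf codeword}. For a positive integer $B$, let
\begin{equation}\label{psi}
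\psi_B(t)=\sum_{|\nu|\le B}\ \sum_{\tau=\pm1}\tau\tanh(t+\tau-4\nu)=\sum_{|\nu|\le B}\int_{4\nu-1}^{4\nu+1}\sech^2(t-s)\,ds.
\end{equation}
The integral form shows that $\psi_B$ is even and $2$-Lipschitz, takes values in $[0,2]$, and tends to zero at $\pm\infty$. Let $\psi$ be the corresponding sum over all $\nu\in\Z$. It is smooth and even, and $\psi(t)+\psi(t+2)=2$. Moreover,
\begin{equation}\label{trunc}
0\le\psi(t)-\psi_B(t)\le\int_\R\frac{|s|}{4B}\sech^2(t-s)\,ds\le\frac{|t|+1}{2B},
\end{equation}
because $\int\sech^2s\,ds=2$ and $\int|s|\sech^2s\,ds=2\ln2$.

The function $f(t)=\psi(t-1)-1$ is smooth and periodic. It satisfies $f(0)=0$ and
\[
\gamma:=f'(0)=\sum_{\nu\in\Z}(-1)^\nu\sech^2(2\nu)\in[\,1-2\sech^2 2,\ 1\,]\subset(0,1].
\]
By Taylor's formula there is an absolute constant $\rho\in(0,1/4]$ such that
\begin{equation}\label{taylor}
|f(t)-\gamma t|\le\frac{\gamma}{4\sqrt3\,\rho}\,t^2\quad\mbox{for all }t\in\R.
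\end{equation}
From now on we fix
\[
B=\Big\lceil\frac{6\sqrt k}{\gamma\rho}\Big\rceil,\qquad\Lambda=\frac{8\sqrt k}{\gamma\rho},\qquad\delta=\frac{\gamma\rho}{4(2\sqrt m+1)}.
\]

\begin{lemma}\label{read}
For $l\in[m]$ define $F_l:\R^k\to\R^k$ by $F_l(w)=\langle\chi_l(\omega)\,\psi_B(\omega\cdot w)\,\omega\rangle$. Then
\[
|F_l(e_l+z)-\gamma z|\le\gamma\rho/2\quad\mbox{whenever }|z|\le\rho.
\]
\end{lemma}

\pf If $\omega$ has $a$ negative coordinates in $S_l$, then $\chi_l(\omega)=(-1)^a$ and $\omega\cdot e_l\equiv-1-2a$ modulo $4$. Since $\psi-1$ changes sign under a translation by $2$,
\[
\psi\big(\omega\cdot(e_l+z)\big)=1+\chi_l(\omega)\,f(\omega\cdot z).
\]
Put $w=e_l+z$. Using $\langle\chi_l\,\omega\rangle=0$ and $\langle(\omega\cdot z)\,\omega\rangle=z$, we obtain
\[
F_l(w)-\gamma z=\big\langle\big(f(\omega\cdot z)-\gamma\,\omega\cdot z\big)\,\omega\big\rangle-\big\langle\chi_l(\omega)\,(\psi-\psi_B)(\omega\cdot w)\,\omega\big\rangle.
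\]
We estimate both terms with Bessel's inequality. By \eqref{taylor} and $\langle(\omega\cdot z)^4\rangle\le3|z|^4$, the first has norm at most $\gamma\rho/4$. By \eqref{trunc} and $\langle(\omega\cdot w)^2\rangle=|w|^2\le4k$, the second has norm at most $3\sqrt k/(2B)\le\gamma\rho/4$.\epf

\subsection{Orbits that anticipate the input}

Let $\Y$ be the Euclidean space of arrays $y=(y_{ij})_{i,j\in[m]}$ with entries in $\R^k$. We regard $y_{ij}$ as the {\bf message} from group $i$ to group $j$. The signal received by group $j$ is
\[
\zeta_j(y,\omega)=\sum_{i=1}^m\chi_i(\omega)\;\omega\cdot y_{ij}.
\]
By Lemma \ref{code},
\begin{equation}\label{parseval}
\langle\zeta_j(y,\omega)^2\rangle=\sum_i|y_{ij}|^2.
\end{equation}
The ideal response to the input $j$ is the map $\Phi_j:\Y\to\Y$ given by
\[
\Phi_j(y)_{jl}=\Lambda\,\big\langle\chi_l(\omega)\,\psi_B(\zeta_j(y,\omega))\,\omega\big\rangle,\qquad\Phi_j(y)_{il}=0\quad\mbox{for }i\ne j.
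\]
By Bessel's inequality, all the entries of $\Phi_j(y)$ have norm at most $2\Lambda$. Let $\Y_0$ be the compact set of arrays whose entries have norm at most $2\Lambda+1$. Our networks realize the maps $\Phi_j$ only approximately, so we need orbits that persist under perturbations. We obtain them with a shadowing argument of the kind that is familiar from hyperbolic dynamics.

\begin{proposition}\label{shadow}
Let $\{j_t\}_{t\in\Z}$ be any sequence in $[m]$. Let $\Psi_t:\Y_0\to\Y$ be continuous maps with $|\Psi_t(y)-\Phi_{j_t}(y)|\le\delta$ on $\Y_0$. Then there are arrays $y^t\in\Y_0$ such that
\begin{equation}\label{anticipate}
y^{t+1}=\Psi_t(y^t)\qquad\mbox{and}\qquad\big|y^t_{j_{t-1}j_t}-e_{j_{t+1}}\big|\le\rho\qquad\mbox{for all }t\in\Z.
\end{equation}
\end{proposition}

\pf Consider the nonempty compact convex sets
\[
Y_t=\big\{y\in\Y_0:\ |y_{j_{t-1}j_t}-e_{j_{t+1}}|\le\rho\ \mbox{ and }\ |y_{ij}|\le\delta\mbox{ for all $i\ne j_{t-1}$ and all $j$}\big\}.
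\]
Given $\mathbf y=\{y^t\}\in\prod_tY_t$, write $w_t=y^t_{j_{t-1}j_t}$ and $z_t=w_t-e_{j_{t+1}}$. Then $|z_t|\le\rho$ and $|w_t|\le2\sqrt k$.

{\bf Step 1.} By \eqref{parseval}, the signal $\zeta_{j_t}(y^t,\omega)$ differs from $\chi_{j_{t-1}}(\omega)\,\omega\cdot w_t$ by at most $\sqrt m\,\delta$ in $L^2$. Since $\psi_B$ is even and $2$-Lipschitz, $\psi_B(\zeta_{j_t}(y^t,\omega))$ differs from $\psi_B(\omega\cdot w_t)$ by at most $2\sqrt m\,\delta$ in $L^2$. Bessel's inequality and $\Lambda\ge1$ give
\[
\big|\Lambda^{-1}\Psi_t(y^t)_{j_tj_{t+1}}-F_{j_{t+1}}(w_t)\big|\le(2\sqrt m+1)\delta=\gamma\rho/4.
\]
Together with Lemma \ref{read}, this shows that
\begin{equation}\label{expand}
\big|\Lambda^{-1}\Psi_t(y^t)_{j_tj_{t+1}}-\gamma z_t\big|\le3\gamma\rho/4.
\end{equation}

{\bf Step 2.} Let $\Gamma(\mathbf y)^t$ be the array $\Psi_{t-1}(y^{t-1})$ with its $(j_{t-1},j_t)$ entry replaced by
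\[
\widehat w_t=w_t+\frac{w_{t+1}-\Psi_t(y^t)_{j_tj_{t+1}}}{\gamma\Lambda}.
\]
By \eqref{expand},
\[
|\widehat w_t-e_{j_{t+1}}|\le\frac{3\rho}{4}+\frac{2\sqrt k}{\gamma\Lambda}=\rho,
\]
and in particular $|\widehat w_t|\le2\Lambda$. The remaining entries of $\Gamma(\mathbf y)^t$ are within $\delta$ of those of $\Phi_{j_{t-1}}(y^{t-1})$. They therefore have norm at most $2\Lambda+1$ in row $j_{t-1}$ and at most $\delta$ in the other rows. Thus $\Gamma(\mathbf y)^t\in Y_t$.

{\bf Step 3.} The self-map $\Gamma$ of $\prod_tY_t$ is continuous for the product topology. The Schauder--Tychonoff Theorem \cite{Ty} states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point of $\Gamma$, the arrays $y^{t+1}$ and $\Psi_t(y^t)$ agree outside the entry $(j_t,j_{t+1})$ by construction. They agree in that entry as well, because $\widehat w_t=w_t$.\epf

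\subsection{Networks near the threshold}

Take one neuron for each $(j,\omega,\nu,\tau)$ with $j\in[m]$, $\omega\in\{-1,1\}^k$, $\nu\in\{-B,\dots,B\}$, and $\tau=\pm1$. We call $j$ the {\bf label} of the neuron. By \eqref{k size}, the number of neurons is
\begin{equation}\label{N0}
N_0=m\,2^k(4B+2)\le Km^2(\log m)^{3/2}.
\end{equation}
Define the linear maps $W:\Y\to\R^{N_0}$ and $V:\R^{N_0}\to\Y$ by
\[
(Wy)_{j,\omega,\nu,\tau}=\zeta_j(y,\omega),\qquad(Vx)_{jl}=\Lambda\,\Big\langle\chi_l(\omega)\Big(\sum_{\nu,\tau}\tau\,x_{j,\omega,\nu,\tau}\Big)\,\omega\Big\rangle.
\]
By \eqref{parseval}, $|Wy|^2=2^k(4B+2)|y|^2$. Bessel's inequality for the system in Lemma \ref{code}, followed by the Cauchy--Schwarz inequality, gives $|Vx|^2\le\Lambda^22^{-k}(4B+2)|x|^2$. Consequently,
\begin{equation}\label{norms}
\|W\|\,\|V\|\le\Lambda(4B+2)\le Kk\le K\log m.
\end{equation}

\pf[Proof of Theorem \ref{thm size}] For $R>0$ define
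\[
h(u,y)_{j,\omega,\nu,\tau}=\tanh\big(\zeta_j(y,\omega)+\tau-4\nu+R(u-j)\big),\qquad g(u,x)=h(u,Vx).
\]
This is an ESN with $A=WV$ and $C=R(1,\dots,1)^\top$. By \eqref{psi},
\begin{equation}\label{reduced}
\big(Vh(u,y)\big)_{jl}=\Lambda\,\big\langle\chi_l(\omega)\,\psi_B\big(\zeta_j(y,\omega)+R(u-j)\big)\,\omega\big\rangle.
\end{equation}
As $\psi_B$ vanishes at infinity, $Vh(u,\cdot)$ converges to $\Phi_u$ uniformly on $\Y_0$ when $R\to\infty$, for each $u\in[m]$. Fix $R$ so large that all these errors are at most $\delta$ and $\sech^2(R/2)\le m^{-1/2}$.

We first prove {\bf (ii)}. Given $\mathbf u\in[m]^\Z$, apply Proposition \ref{shadow} with $j_t=u_t$ and $\Psi_t=Vh(u_t,\cdot)$, and put $x_{t+1}=h(u_t,y^t)$. Then $Vx_t=y^t$ for all $t$, so $\{x_t\}$ is a solution for $\mathbf u$. We call it an {\bf anticipating solution}.

Now fix $\mathbf u$. For each of the uncountably many $\mathbf u'\in[m]^\Z$ that agree with $\mathbf u$ at all times $t\le0$, choose an anticipating solution $\{x'_t\}$ for $\mathbf u'$. The state $x_0'$ determines $\mathbf u'$. Indeed, if $\mathbf u'$ is known up to a time $t\ge0$, then $x_0'$ determines $x_t'$ and hence the entry $(u'_{t-1},u'_t)$ of $Vx_t'$. Distinct codewords are at distance at least one and $\rho\le1/4$, so by \eqref{anticipate} this entry determines $u'_{t+1}$. The states $x_0'$ are therefore all distinct. Each of them lies on a solution for $\mathbf u$, which is obtained by keeping $\{x_t'\}_{t\le0}$ and continuing with the input $\mathbf u$. This proves {\bf (ii)}.

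Regarding {\bf (i)}, Lemma \ref{gate} and \eqref{norms} show that the mean square contraction constant is at most $Km^{-1/2}\log m$. By \eqref{N0}, for every large $N$ we can choose $m$ with $N_0\le N$ and $m\ge K^{-1}N^{1/2}(\log N)^{-3/4}$. The constant is then at most $KN^{-1/4}(\log N)^{11/8}$, and $\|A\|\le K\log N$. Adding $N-N_0$ neurons with zero weights preserves all these properties.\epf

\begin{corollary}[{\bf The critical constant}]\label{main}
The bounds \eqref{threshold} hold for all $N\ge2$. In particular, $c_N=N^{-1/4+o(1)}$.
\end{corollary}

\pf If $c$ equals the left-hand side of \eqref{threshold}, then $\lambda=61/64<1$ in Theorem \ref{thm pos}. The upper bound follows from Theorem \ref{thm size} for large $N$. It extends to the remaining values by enlarging $K$, since $c_N\le1$.\epf

\begin{remark}[{\bf The invariant measure of the examples}]
By \eqref{reduced} and Lemma \ref{code} we have $Vh(u,0)=0$ for all $u$. Hence $x_{t+1}=h(u_t,0)$ is a solution for every input, and it remembers only the last input value. Its law, which has at most $m$ atoms, is the fixed point of the Foias operator. By \cite[Theorem 4.5]{MO}, that operator contracts the Wasserstein distance by a factor $N^{-1/4+o(1)}$. The transport of measures is thus very simple, and it gives no indication of the other solutions.
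\end{remark}

\subsection{Networks with norm close to one}

The amplification in \eqref{norms} is only logarithmic in $m$. We take $m=q^n$ and spread it over $n$ time steps, each of which consumes one letter of the input.

\medskip

\pf[Proof of Theorem \ref{thm norm}] {\bf Step 1. The network.} Let $m=q^n$ and identify each $j\in[m]$ with a word $(j^1,\dots,j^n)\in[q]^n$. By \eqref{norms}, we can fix $n\ge2$ so large that
\[
\alpha:=(\|W\|\,\|V\|)^{1/n}\le(Kn\log q)^{1/n}<1+\epsilon.
\]
For a positive integer $L$, let $J:\Y\to\Y^{2L}$ be the isometry $Jy=(2L)^{-1/2}(y,-y,\dots,y,-y)$. The state is $x=(x^0,\dots,x^{n-1})$. The layer $x^0\in\R^{N_0}$ consists of the neurons used above, and $x^1,\dots,x^{n-1}\in\Y^{2L}$ are relay layers. A relay neuron that corresponds to a coordinate of the entry $y_{ij}$ is given the label $j$. The dynamics is
\begin{align*}
x^1_{t+1}&=\tanh\big(\alpha\|V\|^{-1}JVx^0_t+R(u_t-j^1)\big),\\
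x^s_{t+1}&=\tanh\big(\alpha JJ^\top x^{s-1}_t+R(u_t-j^s)\big),\qquad1<s<n,\\
x^0_{t+1}&=\tanh\big(\alpha\|W\|^{-1}WJ^\top x^{n-1}_t+\tau-4\nu+R(u_t-j^n)\big),
\end{align*}
where, in each coordinate, $j$, $\tau$, and $\nu$ are those of the neuron being updated. This is an ESN with $C=R(1,\dots,1)^\top$. Its reservoir matrix permutes the layers cyclically with blocks of norm $\alpha$, so $\|A\|=\alpha$. By Lemma \ref{gate}, part {\bf (i)} holds as soon as
\begin{equation}\label{R large}
\alpha\big(1+\sqrt q\,\sech^2(R/2)\big)\le1+\epsilon.
\end{equation}

{\bf Step 2. The return maps.} Suppose that $Vx^0_0=y$ and that $u_0,\dots,u_{n-1}$ spell the word $j$. Then $x^1_1,\dots,x^{n-1}_{n-1},x^0_n$ are continuous functions of $y$ that depend only on $j$. Write $Vx_n^0=\Pi_j(y)$. We claim that $\Pi_j\to\Phi_j$ uniformly on $\Y_0$ as $L,R\to\infty$.

A relay layer that receives $Jv$ and is read through $J^\top$ acts on each scalar coordinate $a$ of $v$ by
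\[
a\longmapsto\sqrt{L/2}\,\Big(\tanh\big(\beta+a/\sqrt{2L}\big)-\tanh\big(\beta-a/\sqrt{2L}\big)\Big).
\]
Here $\beta=0$ if the input equals the relevant letter of the label, and $|\beta|\ge R$ otherwise. By the Mean Value Theorem, this expression equals $a\sech^2(\beta+\xi)$ for some $|\xi|\le|a|/\sqrt{2L}$. It therefore tends to $a$ in the first case and to $0$ in the second, uniformly for bounded $a$.

Since $\alpha^n=\|W\|\,\|V\|$, it follows that $\widetilde y=\alpha\|W\|^{-1}J^\top x^{n-1}_{n-1}$ converges to an array $\widehat y$, uniformly for $y\in\Y_0$. This array is obtained from $y$ by setting to zero every column whose index differs from $j$ in one of the first $n-1$ letters. As in \eqref{reduced},
\[
\Pi_j(y)_{il}=\Lambda\,\big\langle\chi_l(\omega)\,\psi_B\big(\zeta_i(\widetilde y,\omega)+R(j^n-i^n)\big)\,\omega\big\rangle.
\]
If $i^n\ne j^n$, this tends to zero. If $i^n=j^n$ but $i\ne j$, then $\zeta_i(\widehat y,\omega)=0$ and the limit is $\Lambda\psi_B(0)\langle\chi_l\,\omega\rangle=0$. If $i=j$, then $\zeta_j(\widehat y,\omega)=\zeta_j(y,\omega)$ and the limit is $\Phi_j(y)_{jl}$. This proves the claim. Fix $L$ and $R$ such that \eqref{R large} holds and $|\Pi_j-\Phi_j|\le\delta$ on $\Y_0$ for all $j$.

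{\bf Step 3. The solutions.} Given $\mathbf u\in[q]^\Z$, let $j_t$ be the word $(u_{nt},\dots,u_{nt+n-1})$. Apply Proposition \ref{shadow} with $\Psi_t=\Pi_{j_t}$. For each $t$, compute $x^1_{nt+1},\dots,x^{n-1}_{nt+n-1},x^0_{nt+n}$ from the state equations with $y^t$ in place of $Vx^0_{nt}$. Then $Vx^0_{nt+n}=y^{t+1}$ for all $t$, so these definitions are consistent. This solves the equations for the variables $x^s_t$ with $t\equiv s$ modulo $n$. The equations for the other variables do not involve these ones, so we can take their values from an arbitrary solution for $\mathbf u$.

We have obtained a solution with $Vx^0_{nt}=y^t$ for all $t$, where the $y^t$ satisfy \eqref{anticipate}. The counting argument in the proof of Theorem \ref{thm size}, with the words $j_t$ in place of the input values, now gives uncountably many solutions for $\mathbf u$.\epf

\begin{remark}[{\bf Contraction on the cube only}]\label{cube}
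Both families of examples restrict to the compact state space $[-1,1]^N$. In contrast, Lemma \ref{smooth} uses \eqref{sc} outside the cube. If \eqref{sc} is assumed on the cube alone, we can only prove that $c<1/N$ implies the typical ESP. Indeed, on a compact subset $X$ of the cube, each coordinate of $g_u$ attains its extrema at two points that do not depend on $u$. Summing over the coordinates gives $\E\diam g_u(X)\le Nc\diam X$, and this bound can be iterated.
\end{remark}

\section{Conclusions}\label{concl}

For $\tanh$ echo state networks on the Euclidean space $\R^N$ with IID inputs, we have determined up to logarithmic factors how much {\bf stochastic contractivity} is needed to guarantee the {\bf echo state property for typical inputs}. The critical constant is $N^{-1/4+o(1)}$. Below it, the contraction of measures proved by Manjunath and Ortega comes with an exponential collapse of the whole state space. Above it, a network can forget every prescribed initial condition very quickly and still have uncountably many solutions for each input sequence over its alphabet. No positive contraction constant works for all network sizes, even if the mean in \eqref{sc} is replaced by any fixed higher moment and the reservoir matrix is required to have norm at most $1+\epsilon$.

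Our examples are specially designed, and they make no prediction about randomly generated reservoirs. We have also left open the exact logarithmic factor in \eqref{threshold}, the critical exponent for moments of order $p>2$, and the critical exponent when contractivity is imposed only on the cube. By Theorem \ref{thm size} and Remark \ref{cube}, the last of these lies between $1/4$ and $1$.

\begin{thebibliography}{99}

\bibitem{BDEG} M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 24 (1988), 367--394.

\bibitem{BY} M. Buehner and P. Young. A tighter bound for the echo state property. \emph{IEEE Trans. Neural Networks} 17 (2006), 820--824.

\bibitem{DF} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review} 41 (1999), 45--76.

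\bibitem{FGS} F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. \emph{Probab. Theory Related Fields} 168 (2017), 511--556.

\bibitem{GS} K. Gelfert and G.~R. Salcedo. Contracting on average iterated function systems by metric change. arXiv:2112.06819.

\bibitem{GrS} R.~L. Graham and N.~J.~A. Sloane. Lower bounds for constant weight codes. \emph{IEEE Trans. Inform. Theory} 26 (1980), 37--43.

\bibitem{Jaeger} H. Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

\bibitem{MJ} G. Manjunath and H. Jaeger. Echo state property linked to an input: exploring a fundamental characteristic of recurrent neural networks. \emph{Neural Computation} 25 (2013), 671--696.

\bibitem{MO} G. Manjunath and J.-P. Ortega. Transport in reservoir computing. \emph{Physica D} 449 (2023), 133744. Statement numbers refer to the September 2022 version of arXiv:2209.07946.

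\bibitem{Maurey} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.

\bibitem{Mayer} N.~M. Mayer. Echo state condition at the critical point. \emph{Entropy} 19 (2017), 3.

\bibitem{OR} J.-P. Ortega and F. Rossmannek. State-space systems as dynamic generative models. arXiv:2404.08717.

\bibitem{Stenflo} \"O. Stenflo. A survey of average contractive iterated function systems. \emph{J. Difference Equ. Appl.} 18 (2012), 1355--1380.

\bibitem{Ty} A. Tychonoff. Ein Fixpunktsatz. \emph{Math. Ann.} 111 (1935), 767--776.

\bibitem{YJK} I.~B. Yildiz, H. Jaeger, and S.~J. Kiebel. Re-visiting the echo state property. \emph{Neural Networks} 35 (2012), 1--9.

\end{thebibliography}

\end{document}
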